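# Fastest Rate of Convergence of k-Nearest-Neighbor Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified Lipschitz condition and its averaged version bound the bias of the $k$-nearest-neighbor estimate by a power of the probability of a ball. We ask how large this power can be, and how fast the unweighted estimate can converge for a single continuous, non-constant regression function. For densities that are smooth and positive outside a finite set and bounded near infinity, the fastest rate of the $L_2$ error is exactly $n^{-8/(d+8)}$ for $d\le 3$ and $n^{-(d-1)/d}$ for $d\ge 4$. Thus the familiar order $n^{-4/(d+4)}$ can be beaten in every dimension. The second rate, which improves as the dimension grows, is attained by two multivariate Laplace classes. We also determine the largest exponents in the two smoothness conditions. For features observed with Laplace noise we obtain regression and classification rates that do not depend on $d$.

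**Keywords:** rate of convergence, $k$-nearest-neighbor estimate, modified Lipschitz condition, saturation, mean value property

## 1. Introduction

Consider a random pair $(X,Y)$ with values in $\mathbb R^d\times\{-1,1\}$ and regression function
$$D(x)=\mathbb E\{Y\mid X=x\}.$$
Throughout, the distribution $\mu$ of $X$ has a density $f$ that is positive almost everywhere. Thus $X$ is unbounded and ties have probability zero. Given $n$ independent copies of $(X,Y)$ and $1\le k\le n$, let $D_{n,k}(x)$ be the average label of the $k$ sample points nearest to $x$ in the Euclidean norm. The $L_2$ error of this $k$-NN estimate is
$$R_{n,k}=\int\mathbb E\{(D_{n,k}(x)-D(x))^2\}\mu(dx).$$
We write $L(g_{n,k})$ for the error probability of the rule $g_{n,k}=\operatorname{sign}D_{n,k}$, and $L^*$ for the Bayes error.

Let $S_{x,r}$ be the closed ball with center $x$ and radius $r$, let $v_d$ be the volume of $S_{0,1}$, and put
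$$m(x,r)=\frac1{\mu(S_{x,r})}\int_{S_{x,r}}D(z)\mu(dz).$$
Two conditions yield rates of convergence without boundedness of $X$.

- The *modified Lipschitz condition with exponent $\kappa>0$* requires that, for some $C^*$ and all $x,z$,
$$|D(x)-D(z)|\le C^*\mu(S_{x,\|x-z\|})^\kappa .$$
- The *averaged condition with exponent $\kappa>0$* requires that, for some $C^*$, all $x$ and all $r>0$,
$$|D(x)-m(x,r)|\le C^*\mu(S_{x,r})^\kappa .$$

The first condition implies the second, which is due to Chaudhuri and Dasgupta (2014). Döring, Györfi and Walk (2018) used the first with $\kappa=1/d$, regarding it as the corresponding case of the second, and obtained the order $n^{-2/(d+2)}$ for $R_{n,k}$. General exponents appear in Györfi and Weiss (2021) and in Györfi, Pestov, Walk and Weiss (2026), and lead to the order $n^{-2\kappa/(2\kappa+1)}$. For classification one adds a further assumption.

- The *weak margin condition with exponent $\alpha>0$* requires that $\mathbb P\{0<|D(X)|\le t\}\le c^*t^\alpha$ for some $c^*$ and all $0<t\le1$.

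The resulting order of the excess error probability is $n^{-\kappa(1+\alpha)/(2\kappa+1)}$.

These bounds keep improving as $\kappa$ grows, and they involve $d$ only through $\kappa$. This raises the question of the present paper: *which exponents can occur for a non-constant $D$, and what is the fastest rate at which the $k$-NN estimate can converge?*

Györfi and Weiss (2021) noted, by a chaining argument, that the modified Lipschitz exponent cannot exceed $1/d$ in a region where $\mu$ is uniform. For the estimate itself, the usual answer comes from the bias expansion of Mack (1981). Its leading term has order $(k/n)^{2/d}$, which gives
$$n^{-4/(d+4)} \tag{1}$$
however smooth $f$ and $D$ are. Hall, Park and Samworth (2008) and Cannings, Berrett and Samworth (2020) obtained the same order for classification. A boundary slows regression down to $n^{-3/(d+3)}$, see Ayano (2011). To get past (1), Samworth (2012) and Okuno and Shimodaira (2020) changed the estimate by allowing negative weights. In density estimation, Terrell and Scott (1992) and Sain and Scott (2002) cancelled bias by local choices of the bandwidth.

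For a given distribution, however, the leading bias term of the unweighted estimate may vanish identically, and so may the later terms. Locally this is a question about weighted mean value properties. These were studied by Bose (1965), see also Kijowski (2020). In particular, Bose found exact mean value properties for weights that are eigenfunctions of the Laplacian. Our concern is how much cancellation a probability density on the whole of $\mathbb R^d$ permits. To our knowledge, neither this global problem nor its consequences for nearest neighbor estimates have been considered.

In the sequel $c$ and $C$ are positive constants that may change from line to line. They may depend on the distribution, but not on $n$, $k$ or the ball under consideration.

## 2. Fastest Rate of the $L_2$ Error for k-NN Regression Estimator

We work with the following class of densities.

- The *isolated singularity condition* requires that $f$ is bounded outside some ball, and that there is a finite, possibly empty set $F$ such that $f$ is positive and infinitely differentiable on $\Omega=\mathbb R^d\setminus F$.

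Nothing is assumed about the behavior of $f$ as $x$ approaches $F$. The class contains all finite mixtures of nondegenerate Gaussian, Student and multivariate Laplace densities. Put
$$\theta_d=\max\{8/d,\ d-1\}.$$

**Theorem 1**

*(a) Assume that the isolated singularity condition holds and that $D$ is continuous and not constant. Then, for all $1\le k\le n$,*
$$R_{n,k}\ge c\left(1/k+(k/n)^{\theta_d}\right).$$
*If $F$ is empty, the same holds with $4/d$ in place of $\theta_d$.*

*(b) For every $d\ge1$ there is a distribution satisfying the assumptions of (a) such that, for all $1\le k\le n$,*
$$R_{n,k}\le 1/k+C(k/n)^{\theta_d}.$$

*Consequently, the fastest order of $\min_kR_{n,k}$ in this class is*
$$n^{-\max\left\{\frac8{d+8},\ \frac{d-1}d\right\}}. \tag{2}$$

The lower bound holds for each individual distribution, so it is not a minimax statement. Dimension three has the slowest optimal rate.

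| $d$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| exponent in (1) | 4/5 | 2/3 | 4/7 | 1/2 | 4/9 | 2/7 |
| exponent in (2) | 8/9 | 4/5 | 8/11 | 3/4 | 4/5 | 9/10 |

For $0<a<1$, define $r_a(x)$ by $\mu(S_{x,r_a(x)})=a$. Inclusion of balls shows that $r_a$ is Lipschitz with constant 1. Put $m_a(x)=m(x,r_a(x))$, $m_1(x)=\mathbb E\{Y\}$, and
$$B(a)=\int(m_a(x)-D(x))^2\mu(dx).$$
The lower bound rests on three lemmas. The first reduces the problem to the behavior of $B$ near zero.

**Lemma 2** *Let $\theta>0$.*

*(a) If $B(a)=O(a^\theta)$ as $a\downarrow0$, then $R_{n,k}\le1/k+C(k/n)^\theta$.*

*(b) If $D$ is continuous and not constant, and $\liminf_{a\downarrow0}a^{-\theta}B(a)>0$, then $R_{n,k}\ge c(1/k+(k/n)^\theta)$.*

The second shows that a small bias, even along a single sequence of scales, forces the first two differential equations of the exact mean value property (compare Kijowski 2020). On $\Omega$ put $V=\Delta f/f$.

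**Lemma 3** *Let the assumptions of Theorem 1(a) hold.*

*(a) If $\liminf_{a\downarrow0}a^{-4/d}B(a)=0$, then $D$ is infinitely differentiable on $\Omega$ and*
$$\operatorname{div}(f^2\nabla D)=0\quad\text{on }\Omega. \tag{3}$$
*Moreover, $F$ is not empty, and $D$ attains its supremum at a point of $F$.*

*(b) If*
$$\liminf_{a\downarrow0}a^{-8/d}B(a)=0, \tag{4}$$
*then in addition*
$$\nabla V\cdot\nabla D=0\quad\text{on }\Omega. \tag{5}$$

The third lemma is the main step. Equations (3) and (5) together keep $V$ bounded near the maximum point of $D$. This determines the singularity of $f$ at that point, and the singularity creates a bias that cannot cancel.

**Lemma 4** *Under the assumptions of Theorem 1(a), suppose that (4) holds. Then $d\ge4$, and for all sufficiently small $a$,*
$$\mu\left\{x:|m_a(x)-D(x)|\ge ca^{(d-2)/2}\right\}\ge ca. \tag{6}$$

For $d\le3$, the rate (2) is attained by the case $\gamma=d/2$ of the next construction.

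**Proposition 5** *Let $\max\{0,(d-2)/2\}<\gamma<d$. There is a density $f$ that satisfies the isolated singularity condition, is bounded away from zero on bounded sets, and has exactly two singular points $z_\pm$, near which it is proportional to $\|x-z_\pm\|^{-\gamma}$. For this density there is a continuous non-constant $D$ satisfying the averaged condition with*
$$\kappa=\min\left\{\frac4d,\ \frac{d+2}{d-\gamma}-2\right\}.$$

For $d\ge4$ a standard family is extremal. Let
$$G(x)=\int_0^\infty(4\pi t)^{-d/2}e^{-t-\|x\|^2/(4t)}dt$$
be the symmetric multivariate Laplace density, whose characteristic function is $(1+\|\cdot\|^2)^{-1}$ (Kotz, Kozubowski and Podgórski 2001). It is positive and radially decreasing, and $\Delta G=G$ away from the origin. For $d\ge3$, the function $\|x\|^{d-2}G(x)$ is bounded and has a positive limit at the origin.

- The *Laplace noise model* is $X=Z+\xi$, where $Z$ takes values in a compact set $K$, and $\xi$ has density $G$ and is independent of $(Z,Y)$.

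Since the $k$-NN estimate is invariant under dilations, this covers every fixed noise level.

**Theorem 6** *Consider the Laplace noise model with $d\ge3$.*

*(a) If $K$ is finite, then $D$ is continuous, the averaged condition holds with $\kappa=(d-2)/2$, and*
$$R_{n,k}\le1/k+C(k/n)^{d-1}.$$

*(b) Let $0<s<d-2$. Suppose that, for all $x$ and $0<\rho\le r$, the set $K\cap S_{x,r}$ can be covered by $C_K(r/\rho)^s$ balls of radius $\rho$. Then*
$$R_{n,k}\le1/k+C(k/n)^{2/(s+2)},$$
*where $C$ depends only on $K$, $s$ and $d$.*

Part (b) applies, for instance, to a compact smooth $s$-dimensional submanifold. It gives the order $n^{-2/(s+4)}$, which is faster than (1) when $d>2s+4$. The joint law of $(Z,Y)$ on $K\times\{-1,1\}$ is arbitrary. Thus the estimate adapts to the dimension of the unobserved $Z$, although $X$ has a positive density on $\mathbb R^d$ and the noise does not shrink with $n$.

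## 3. Largest Exponents and the Error Probability for k-NN Classifier

The two smoothness conditions of Section 1 have very different ranges.

**Theorem 7** *Let $D$ be non-constant.*

*(a) The modified Lipschitz condition implies $\kappa\le1/d$. This value is attained.*

*(b) If $f$ is bounded away from zero on bounded sets and $f\in L_p$ with $1<p<\infty$, then the averaged condition implies*
$$\kappa\le\max\left\{\frac2d,\ \frac{(d+2)p}{d(p-1)}-2\right\}. \tag{7}$$
*For every $p\ge2$ this bound is best possible.*

*(c) Under the isolated singularity condition, the averaged condition implies*
$$\kappa\le\max\left\{\frac4d,\ \frac{d-2}2\right\}.$$
*This value is attained for every $d$.*

Parts (a) and (b) need no smoothness of $f$. By (b), the integrability $f\in L_p$ enforces the classical limit $2/d$ exactly when $p\ge2+2/d$. By (c), exponents of at least 1 occur in every dimension.

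In classification the bias near the singular points need not change the sign of the estimate. The approximation term can then be absent altogether.

**Theorem 8** *In the Laplace noise model, assume that $D$ is continuous, has no zero in $K$, and satisfies the weak margin condition with exponent $\alpha$. Then there is an $a_0>0$ such that, for $1\le k\le a_0n$,*
$$\mathbb E\{L(g_{n,k})\}-L^*\le Ck^{-(1+\alpha)/2}.$$

As an example, let $d\ge2$ and let the two classes have densities $G(\cdot-z_+)$ and $G(\cdot-z_-)$, $z_+\ne z_-$, with priors $\pi_+$ and $\pi_-=1-\pi_+$. Then $D$ is continuous, $D(z_\pm)=\pm1$, and
$$D(x)=\tanh\frac{\ell(x)+\log(\pi_+/\pi_-)}2,\qquad \ell(x)=\log\frac{G(x-z_+)}{G(x-z_-)}.$$
The two conditional distribution functions of $\ell(X)$ given $Y$ do not depend on $\pi_+$ and are differentiable almost everywhere. Hence $\alpha=1$ is admissible for almost every prior. For such priors the choice $k=\lfloor a_0n\rfloor$ gives the parametric order $1/n$.

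We leave open whether Theorem 1(a) extends to infinite singular sets, and whether (7) is sharp throughout $1<p<2$.

## 4. Proofs

We use three elementary facts. First, let $\nu$ be the uniform distribution on $S_{0,1}$. For smooth $g$, Taylor expansion gives Pizzetti's formula
$$\int g(x+ry)\nu(dy)=g(x)+c_1r^2\Delta g(x)+c_2r^4\Delta^2g(x)+O(r^6), \tag{8}$$
where $c_1,c_2>0$ depend only on $d$. With the notation $u=Df$ we have
$$\Delta u-D\Delta f=f^{-1}\operatorname{div}(f^2\nabla D), \tag{9}$$
so (3) is equivalent to $\Delta u=Vu$.

Second, suppose that $\Delta g=g$ near $S_{x,r}$. The spherical means of $g$ around $x$ solve $\bar g''(t)+(d-1)\bar g'(t)/t=\bar g(t)$ with $\bar g(0)=g(x)$ and $\bar g'(0)=0$. Hence the integral of $g$ over $S_{x,r}$ equals $g(x)$ times a factor depending only on $r$ and $d$. This gives the mean value property of Bose (1965):
$$\Delta f=f\ \text{ and }\ \Delta u=u\ \text{ near }S_{x,r}\quad\Longrightarrow\quad m(x,r)=D(x). \tag{10}$$

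Third, if $f$ is bounded away from zero on bounded sets, then all balls meeting a fixed compact set satisfy
$$\mu(S_{x,r})\ge c\min\{r,1\}^d, \tag{11}$$
because each contains a ball of radius $\min\{r,1\}$ meeting that set.

**Proof of Lemma 2.** Let $k<n$, fix $x$, and let $r$ be the distance from $x$ to its $(k+1)$-st nearest neighbor. Then $U=\mu(S_{x,r})$ has the beta distribution with parameters $k+1$ and $n-k$. Given $U$, the $k$ nearest pairs, in the order of their indices, are independent with the law of $(X,Y)$ conditioned on $X\in S_{x,r}$. For these standard facts see Biau and Devroye (2015) and Chaudhuri and Dasgupta (2014). For $k=n$ put $U=1$. In both cases
$$R_{n,k}=\mathbb E\{B(U)+W(U)/k\},\qquad W(a)=\int(1-m_a^2)\,d\mu. \tag{12}$$
We have $\mathbb E\{1/U\}=n/k$ and $\mathbb E\{U^j\}=\prod_{i=1}^j(k+i)/(n+i)$ for positive integers $j$. Jensen's inequality therefore gives
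$$(k/n)^\theta\le\mathbb E\{U^\theta\}\le C(k/n)^\theta. \tag{13}$$
Since $B\le4$ and $W\le1$, part (a) follows.

For (b), put $\sigma^2=\int(1-D^2)d\mu$. This is positive because $D$ is continuous and not constant. From $W\ge0$ and $W\ge\sigma^2-2\sqrt B$ we get $B+W\ge\sigma^4/16$. Hence $R_{n,k}\ge c/k$.

By (12) and (13), it remains to show that $B(a)\ge ca^\theta$ on all of $(0,1]$. The function $a\mapsto am_a(x)$ is Lipschitz with constant 1, so $B$ is continuous on $(0,1]$. It is therefore enough to exclude zeros of $B$.

Clearly $B(1)>0$. Suppose that $B(a)=0$ for some $a<1$. By continuity, $D=m_a$ everywhere. With $D^*=\sup D$, for all $x$ and $\varepsilon>0$,
$$a(D^*-D(x))=\int_{S_{x,r_a(x)}}(D^*-D)\,d\mu\ge\varepsilon\left(a-\mu\{D>D^*-\varepsilon\}\right).$$
Taking the infimum over $x$ and then letting $\varepsilon\downarrow0$ gives $\mu\{D=D^*\}\ge a$. Thus the closed set $\{D=D^*\}$ is not empty. By the equality in the last display it is also open. So $D$ is constant, a contradiction. ■

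**Proof of Lemma 3.** Let $Q$ be an open ball whose closure lies in $\Omega$. By the implicit function theorem, for $x\in\overline Q$ and small $|h|$ the equation
$$\tau^d\int f(x+h\tau y)\nu(dy)=1$$
has a smooth solution $\tau=\tau(x,h)$ with $\tau(x,0)=f(x)^{-1/d}$. Put
$$T_hg(x)=\tau^d\int(gf)(x+h\tau y)\nu(dy).$$
For $h>0$ and $a=v_dh^d$ we have $r_a=h\tau$ and $m_a=T_hD$ on $Q$. For smooth $g$, (8) yields, uniformly on $Q$,
$$T_hg-g=c_1h^2\tau^{d+2}\left(\Delta(gf)-g\Delta f\right)+c_2h^4\tau^{d+4}\left(\Delta^2(gf)-g\Delta^2f\right)+O(h^6). \tag{14}$$
In particular, $T_hg-g=h^2\Lambda g+O(h^3)$, where $\Lambda g=c_1f^{-2-2/d}\operatorname{div}(f^2\nabla g)$.

(a) As $D$ is not yet known to be smooth, we pass to the adjoint. Fix $\varphi\in C_c^\infty(Q)$. For small $|h|$ and $\|y\|\le1$, the map $x\mapsto x+h\tau(x,h)y$ is a diffeomorphism of $Q$ onto its image, and it depends smoothly on $(h,y)$. A change of variables gives
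$$\int\varphi\,T_hg\,dx=\int\varphi_h\,g\,dx$$
for every bounded measurable $g$. Here $\varphi_h(x)$ is smooth in $(x,h)$, the supports of the $\varphi_h$ lie in a fixed compact subset of $Q$, and $\varphi_0=\varphi$. Expand $\varphi_h$ in powers of $h$ and identify the coefficients by inserting smooth $g$. This shows that
$$\varphi_h=\varphi+h^2\Lambda^*\varphi+O(h^3)$$
uniformly, where $\Lambda^*$ is the formal adjoint. Since $f$ is bounded away from zero on $Q$,
$$\left|\int D\,\Lambda^*\varphi\,dx\right|=\lim_{h\downarrow0}h^{-2}\left|\int\varphi\,(T_hD-D)\,dx\right|\le C\liminf_{h\downarrow0}h^{-2}B(v_dh^d)^{1/2}=0.$$
Thus $\Lambda D=0$ in the sense of distributions. The operator $\Lambda$ is elliptic with smooth coefficients, so $D$ is smooth on $\Omega$ and (3) holds.

Next let $t$ be any number such that $D<t$ on $F$, and put $v=(D-t)^+$. This function vanishes near $F$. Let $\eta$ be a smooth cutoff with compact support, $\eta=1$ on $S_{0,R}$ and $\|\nabla\eta\|\le2/R$. Testing (3) with $\eta^2v$ and applying the Cauchy–Schwarz inequality gives
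$$\int\eta^2f^2\|\nabla v\|^2dx\le4\int f^2v^2\|\nabla\eta\|^2dx\le\frac C{R^2}\int_{\|x\|\ge R}f^2dx.$$
The right side tends to zero as $R\to\infty$, because $f$ is integrable and bounded near infinity. Hence the continuous function $v$ is constant. If $F$ were empty, the choice $t=-2$ would make $D$ constant. So $F\ne\emptyset$ and $v=0$. As $t>\max_FD$ was arbitrary, $\sup D=\max_FD$.

(b) Condition (4) implies the hypothesis of (a), so we may insert $g=D$ in (14). The first term vanishes by (9). Then (4) forces $\Delta^2u-D\Delta^2f=0$ on $Q$. Using $\Delta u=Vu$ and $\Delta f=Vf$, we find
$$0=\Delta(Vu)-D\Delta(Vf)=2\nabla V\cdot(\nabla u-D\nabla f)=2f\,\nabla V\cdot\nabla D.$$
This is (5). ■

The next lemma is a known variant of Bôcher's theorem, compare Brezis and Lions (1981). We include a proof of the form we need. For $d\ge2$, let $\Gamma$ be the fundamental solution of $-\Delta$. It is a positive multiple of $\|x\|^{2-d}$ for $d\ge3$, and of $\log(1/\|x\|)$ for $d=2$.

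**Lemma 9** *Let $d\ge2$. Suppose that $g$ is positive, smooth and integrable on a punctured ball around $0$, and that $\Delta g=Vg$ there with $|V|\le M$. Then $g/\Gamma$ has a finite limit $A\ge0$ at $0$. If $A=0$, then $g$ has a finite positive limit at $0$.*

**Proof.** Let $Q$ be the open ball of a small radius $\delta\le1/4$ around $0$, and put $P\varphi=\Gamma*(\varphi\mathbb I_Q)$. The function $g+P(V^+g)$ is nonnegative and superharmonic on $Q\setminus\{0\}$. Such a function extends superharmonically across a point (Armitage and Gardiner 2001, Chapter 5). The Riesz measure of the extension is $V^-g\,dx$ plus a mass $A\ge0$ at $0$. Therefore
$$g=A\Gamma-P(Vg)+H \tag{15}$$
with $H$ harmonic on $Q$. The other terms of (15) are bounded near $\partial Q$, so $H$ is bounded.

Put $e(\delta)=\int_{S_{0,2\delta}}\Gamma\,dx$, which tends to zero with $\delta$. Then $P1\le e(\delta)$ on $Q$, and $P$ has norm at most $e(\delta)$ on $L_1(Q)$. Since one of $\|y\|$ and $\|x-y\|$ is at least $\|x\|/2$, we also have
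$$P\Gamma(x)\le2\Gamma(x/2)e(\delta)\le C_de(\delta)\Gamma(x),\qquad x\in Q, \tag{16}$$
with $C_d\ge1$. Take $\delta$ so small that $MC_de(\delta)\le1/2$. Iterating the inequality $g\le A\Gamma+\|H\|_\infty+MPg$ gives
$$g\le2A\Gamma+2\|H\|_\infty,$$
because the remainder $(MP)^jg$ tends to zero in $L_1(Q)$. Thus $g=O(\Gamma)$.

Now apply (16) to arbitrarily small balls around $0$. The contribution of the rest of $Q$ to $P(Vg)$ is bounded near $0$, so $P(Vg)=o(\Gamma)$. By (15), $g/\Gamma\to A$.

If $A=0$, then $g$ is bounded, and (15) extends it to a $C^1$ function on $Q$. If $g(0)$ were zero, its spherical means would satisfy $\bar g(r)\le\frac{Mr^2}{2d}\max_{t\le r}\bar g(t)$. They would then vanish for small $r$, contrary to $g>0$. ■

**Proof of Lemma 4.** By Lemma 3, equations (3) and (5) hold. In Steps 1–3 we assume $d\ge2$ and translate so that $D$ attains its supremum at $0\in F$. The set $\Omega$ is connected, so the strong maximum principle gives $D<D(0)$ on $\Omega$.

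*Step 1: $V$ is bounded near $0$.* Let $Q$ be an open ball around $0$ whose closure contains no other point of $F$. Choose $M>\max_{\partial Q}|V|$, and a smooth function $\psi$ that is zero on $[-M,M]$ and positive elsewhere. For $t<D(0)$, choose a smooth function $\chi$ with $\chi=0$ on $[t,\infty)$ and $\chi'>0$ on $(-\infty,t)$. The vector field
$$\psi(V)\chi(D)f^2\nabla D$$
vanishes near $\partial Q$ and near $0$, so the integral of its divergence over $Q$ is zero. By (3) and (5), this reads
$$\int_Q\psi(V)\chi'(D)f^2\|\nabla D\|^2dx=0.$$
The integrand is nonnegative and $t<D(0)$ is arbitrary. Hence $\nabla D=0$ on the open set $\{x\in Q\setminus\{0\}:|V(x)|>M\}$.

By unique continuation (Aronszajn 1957), a solution of a homogeneous linear second order elliptic equation with smooth coefficients on a connected open set vanishes identically if it vanishes on a ball. Applied to (3), this shows that $D$ is not constant on any ball. So the open set above is empty, and $|V|\le M$ on $Q\setminus\{0\}$.

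*Step 2: the singularity at $0$.* Put $w=(D(0)-D)f$. Both $f$ and $w$ are positive integrable solutions of $\Delta g=Vg$ on $Q\setminus\{0\}$. Lemma 9 gives $f/\Gamma\to A<\infty$. As $D$ is continuous, $w/\Gamma\to0$, and Lemma 9 then gives $w\to w_0\in(0,\infty)$. Consequently $f=w/(D(0)-D)\to\infty$, which by Lemma 9 excludes $A=0$. Thus
$$D(0)-D(x)=\frac{w_0/A+o(1)}{\Gamma(x)},\qquad D(0)-m_a(x)=\frac1a\int_{S_{x,r_a(x)}}w\,dz=\frac{(w_0+o(1))v_dr_a(x)^d}a \tag{17}$$
as $x\to0$ and $a\downarrow0$.

*Step 3: the bias near $0$.* Put $\rho=r_a(0)$, so that $|r_a(x)-\rho|\le\|x\|$.

Let $d\ge3$. Then $\mu(S_{0,r})$ is of exact order $r^2$ for small $r$, and so $a$ is of exact order $\rho^2$. For $\|x\|\le\varepsilon\rho$ with $\varepsilon\le1/2$, (17) gives
$$D(0)-m_a(x)\ge c\rho^{d-2},\qquad D(0)-D(x)\le C\varepsilon^{d-2}\rho^{d-2},$$
with constants independent of $\varepsilon$. For a small fixed $\varepsilon$, we obtain $D-m_a\ge c\rho^{d-2}/2$ on $S_{0,\varepsilon\rho}$. This proves (6), and hence $B(a)\ge ca^{d-1}$. For $d=3$ this contradicts (4).

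Let $d=2$, and write $\Gamma(\rho)$ for the value of $\Gamma$ at distance $\rho$. Then $a=(A+o(1))v_2\rho^2\Gamma(\rho)$. For $\|x\|\le\rho^2$, (17) gives
$$D(0)-m_a(x)=\frac{w_0/A+o(1)}{\Gamma(\rho)},\qquad D(0)-D(x)\le\frac{w_0/A+o(1)}{2\Gamma(\rho)}.$$
Since $\mu(S_{0,\rho^2})\ge c\rho^4\Gamma(\rho)$, we get $B(a)\ge c\rho^4/\Gamma(\rho)\ge a^3$ for small $a$. This also contradicts (4).

*Step 4: the case $d=1$.* By (3), $f^2D'$ is constant on each component of $\Omega$. The constant is zero on the unbounded components, since $D$ is bounded and $f$ is bounded near infinity. After a translation, let $(0,x_1)$ be the leftmost component on which it is not zero. Replacing $D$ by a non-constant affine function of $D$ only multiplies $B$ by a positive constant. We may therefore assume that $D=0$ on $(-\infty,0]$ and $D'=f^{-2}$ on $(0,x_1)$.

By (5), $V$ is constant on $(0,x_1)$, so $f$ extends smoothly to $[0,x_1]$. Moreover $f(0+)>0$, because $f^{-2}$ is integrable on $(0,x_1)$. Hence there is an $M\ge1$ such that $f$ and $D'$ lie in $[1/M,M]$ on a right neighborhood of $0$.

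The function $y(x)=x+r_a(x)$ is nondecreasing and Lipschitz with constant 2. Let $a$ be small and $0\le x\le\varepsilon a$, where $\varepsilon\le1/(2M)$. Then $\mu([0,2x])\le a$, so $r_a(x)\ge x$. It follows that $y(x)\le Ma$ and
$$m_a(x)=\frac1a\int_0^{y(x)}Df\,dz.$$
Consequently $m_a(x)\ge y(0)^2/(2M^2a)$, and $m_a'(x)\le2M^2y(x)/a$ almost everywhere. Choose $b=1/(8M^3)$ and $\varepsilon=b^2/(4M^3)$.

If $y(0)>ba$, then $m_a-D\ge b^2a/(4M^2)$ on $[0,\varepsilon a]$. If $y(0)\le ba$, then $y\le2ba$ on this interval, and hence $(D-m_a)'\ge1/(2M)$ almost everywhere on it. In both cases $B(a)\ge ca^3$, which contradicts (4). ■

**Proof of Proposition 5.** Let $z_\pm=(\pm3,0,\dots,0)$ and $\beta=2\gamma+2-d>0$, so that $\kappa=\min\{4/d,\beta/(d-\gamma)\}$. Choose any density $f$ that is smooth and positive outside $\{z_+,z_-\}$, proportional to $\|x-z_\pm\|^{-\gamma}$ on $S_{z_\pm,2}$, and proportional to $G$ outside $S_{0,6}$.

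For $j\ge6$, remove the balls $S_{z_\pm,1/j}$ from $\{\|x\|<j\}$. On the remaining set let $D_j$ solve (3), with boundary values $\pm1$ on the small spheres around $z_\pm$ and $0$ on the large sphere. By the maximum principle, $|D_j|\le1$. The function $\|x-z_\pm\|^\beta$ solves (3) for $0<\|x-z_\pm\|<2$. Comparison on the annuli therefore gives
$$0\le1\mp D_j(x)\le2(\|x-z_\pm\|/2)^\beta,\qquad 1/j\le\|x-z_\pm\|\le2.$$
By interior estimates (Gilbarg and Trudinger 2001, Chapter 6), a subsequence converges locally, with all derivatives, to a solution $D$ of (3) with $|D|\le1$. Set $D(z_\pm)=\pm1$. Then
$$|D(x)-D(z_\pm)|\le2\|x-z_\pm\|^\beta, \tag{18}$$
so $D$ is continuous and not constant.

We verify the averaged condition for a ball $S_{x,r}$. If the ball misses $S_{0,6}$, then $V=1$ near it, and (10) applies. If it meets $S_{0,6}$ and $r\ge1/4$, then its probability is bounded below by (11), and the bound $|m(x,r)-D(x)|\le2$ suffices.

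There remain the balls with $r<1/4$ and $\|x\|\le7$. Let $z$ be the nearer of $z_\pm$ to $x$, and put $\rho=\|x-z\|$.

*Case $\rho\ge1$.* The ball lies in a fixed compact subset of $\Omega$. By (3), (8) and (9), $|m(x,r)-D(x)|\le Cr^4$, while $\mu(S_{x,r})\ge cr^d$.

*Case $2r\le\rho<1$.* The function $\widetilde D(y)=\rho^{-\beta}(D(z+\rho y)-D(z))$ solves $\operatorname{div}(\|y\|^{-2\gamma}\nabla\widetilde D)=0$ for $0<\|y\|<2$. By (18) it is bounded there uniformly in $\rho$. Interior estimates bound each of its derivatives on $1/2\le\|y\|\le3/2$, again uniformly in $\rho$. Applying (8) and (9) after this rescaling, we get
$$|m(x,r)-D(x)|\le C\rho^\beta(r/\rho)^4,\qquad\text{while}\qquad\mu(S_{x,r})\ge c\rho^{d-\gamma}(r/\rho)^d.$$

*Case $\rho<2r$.* The ball lies in $S_{z,3r}$. By (18), $|m(x,r)-D(x)|\le Cr^\beta$, while $\mu(S_{x,r})\ge cr^{d-\gamma}$.

In each case $|m(x,r)-D(x)|\le C\mu(S_{x,r})^\kappa$. ■

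**Proof of Theorem 6.** Here $f(x)=\mathbb E\{G(x-Z)\}$ and $u(x)=\mathbb E\{YG(x-Z)\}$. Both functions solve $\Delta g=g$ outside $K$. By (10),
$$m(x,r)=D(x)\quad\text{whenever }S_{x,r}\cap K=\emptyset. \tag{19}$$
For balls meeting $K$, (11) holds with a constant depending only on $K$ and $d$. So there is an $a_1>0$, with the same dependence, such that every ball of probability $a<a_1$ meeting $K$ has radius less than 1.

(a) We may assume that every point of $K$ is an atom of $Z$. For $z\in K$ put $D(z)=\mathbb E\{Y\mid Z=z\}$. The singular terms cancel in $u-D(z)f$, so this function is bounded near $z$. Since $f(x)\ge cG(x-z)$, it follows that $D$ is continuous and
$$|D(x)-D(z)|\le C\min\{\|x-z\|,1\}^{d-2}.$$
A ball $S_{x,r}$ containing $z$ contains a ball of radius $\min\{r,1\}$ that still contains $z$. On the latter, $f\ge c\min\{r,1\}^{2-d}$. Therefore
$$\mu(S_{x,r})\ge c\min\{r,1\}^2,\qquad|m(x,r)-D(x)|\le C\min\{r,1\}^{d-2}.$$
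Together with (19), this proves the averaged condition with $\kappa=(d-2)/2$.

For $a<a_1$, the same bounds show that $m_a(x)\ne D(x)$ only if $x$ is within distance $C\sqrt a$ of $K$. That set has probability at most $Ca$. Hence $B(a)\le Ca^{d-2}\cdot a$, and Lemma 2(a) applies.

(b) Put $\delta(x)=\operatorname{dist}(x,K)$ and $K_\rho=\{\delta\le\rho\}$, and let $\lambda$ be the Lebesgue measure. The covering assumption gives
$$\lambda(K_\rho\cap S_{z,r})\le Cr^s\rho^{d-s}\quad(\rho\le r),\qquad\lambda(K_\rho)\le C\rho^{d-s}\quad(\rho\le2).$$
Splitting into dyadic annuli around $z$ and using $s+2<d$, we obtain
$$\int_{K_\rho}G(x-z)\,dx\le C\rho^2+C\sum_{j\ge0}(2^j\rho)^{2-d+s}\rho^{d-s}\le C\rho^2.$$
Thus $\mu(K_\rho)\le C\rho^2$.

Let $a<a_1$, $x\notin K$ and $m_a(x)\ne D(x)$. By (19), $\delta(x)\le r_a(x)<1$. Since $f$ is subharmonic outside $K$,
$$a\ge\mu(S_{x,\delta(x)})\ge v_d\,\delta(x)^df(x).$$
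Splitting according to $2^j\rho<\delta(x)\le2^{j+1}\rho$ now yields
$$B(a)\le4\mu(K_\rho)+C\sum_{j\ge0:\ 2^j\rho<1}\frac a{(2^j\rho)^d}\,\lambda(K_{2^{j+1}\rho})\le C(\rho^2+a\rho^{-s}).$$
Take $\rho=a^{1/(s+2)}$. As $B\le4$ for $a\ge a_1$, we get $B(a)\le Ca^{2/(s+2)}$ on $(0,1]$, with $C$ depending only on $K$, $s$ and $d$. Now use (12) and (13). ■

**Proof of Theorem 1.** If (4) fails, then $B(a)\ge ca^{8/d}$ for small $a$. If (4) holds, then Lemma 4 gives $B(a)\ge ca^{d-1}$ for small $a$. In both cases Lemma 2(b) applies with $\theta=\theta_d$. If $F$ is empty, Lemma 3(a) shows that it applies with $\theta=4/d$. This proves (a).

For $d\le3$ we have $\theta_d=8/d$. Proposition 5 with $\gamma=d/2$ gives $\kappa=4/d$, hence $B(a)\le Ca^{8/d}$, and Lemma 2(a) applies. For $d\ge4$ we have $\theta_d=d-1$, and we apply Theorem 6(a) to two Laplace classes with different centers. This proves (b). Finally, the minimum of $1/k+(k/n)^\theta$ over $k$ has order $n^{-\theta/(1+\theta)}$, which gives (2). ■

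**Proof of Theorem 7.** Since $\mu$ has a density, $\omega(r)=\sup_x\mu(S_{x,r})$ tends to zero with $r$. Under either smoothness condition, $D$ is therefore the uniform limit of the continuous functions $m(\cdot,r)$, and so it is continuous.

We first show that, for each $q\ge1$, there is a ball $Q$ such that
$$\int_Q\int_{\|y\|\le r}|D(x+y)-D(x)|^q\,dy\,dx\ge cr^{d+q},\qquad0<r\le1. \tag{20}$$
Choose $\varepsilon>0$ and balls $Q_1,Q_2$ such that $|D(x+h)-D(x)|\ge\varepsilon$ for $x\in Q_1$ and $h\in Q_2$. Let $H\ge1$ bound $\|h\|$ on $Q_2$, and put $J=\lceil H/r\rceil$. By Hölder's inequality,
$$\varepsilon^q\le J^{q-1}\sum_{j=0}^{J-1}\left|D(x+(j+1)h/J)-D(x+jh/J)\right|^q.$$
Integrate over $Q_1\times Q_2$, and use $x+jh/J$ and $h/J$ as new variables in the $j$-th term. If $Q$ contains all points $x+th$ with $0\le t\le1$, the integral of the right side is at most $J^{q+d}$ times the integral in (20). This proves (20).

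(a) Suppose that $\kappa>1/d$. For $q=d$, the integral in (20) is at most
$$Cr^d\omega(r)^{\kappa d-1}\int\mu(S_{x,r})\,dx=Cv_dr^{2d}\omega(r)^{\kappa d-1}=o(r^{2d}),$$
a contradiction.

For attainment, take a Gaussian $f$ and a smooth $D\not\equiv0$ with compact support. Only balls meeting this support matter, and they satisfy (11). On such a ball $D$ oscillates by at most $C\min\{r,1\}$, so the modified Lipschitz condition holds with $\kappa=1/d$. By (8) we also have $|m(x,r)-D(x)|\le C\min\{r,1\}^2$, so the same pair satisfies the averaged condition with $\kappa=2/d$.

(b) The two expressions in (7) agree at $p=2+2/d$. Since $f\in L_1$, we may decrease $p$ and assume that $p\le2+2/d$. We may also assume that $\kappa\ge2/d$, and hence that $p\le2+\kappa$. By (20) with $q=2$, the local lower bound on $f$, and symmetry in $x$ and $z$,
$$\begin{aligned}cr^{d+2}&\le\iint_{\|x-z\|\le r}(D(x)-D(z))^2\mu(dz)\mu(dx)\\&=2\int D(x)\,(D(x)-m(x,r))\,\mu(S_{x,r})\,\mu(dx)\\&\le2C^*\int\mu(S_{x,r})^{1+\kappa}f(x)\,dx.\end{aligned}$$
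Put $p'=p/(p-1)$ and $t=(1+\kappa)p'$, so that $t\ge p$. By Hölder's inequality and Young's convolution inequality, the last integral is at most
$$\|f\|_p\,\|f*\mathbb I_{S_{0,r}}\|_t^{1+\kappa}\le Cr^{d(1/p'+1/t)(1+\kappa)}=Cr^{d(2+\kappa)/p'}.$$
Letting $r\downarrow0$ gives $d(2+\kappa)/p'\le d+2$, which proves (7).

For $p\ge2+2/d$, the example in (a) attains the bound. Let $2\le p<2+2/d$. Then $(d-2)/2<d/p\le d/2$, and the densities of Proposition 5 with $\gamma<d/p$ belong to $L_p$. As $\gamma\uparrow d/p$, their exponents tend to the right side of (7).

(c) The averaged condition gives $|m_a-D|\le C^*a^\kappa$. If $\kappa>4/d$, then (4) holds, and (6) forces $\kappa\le(d-2)/2$. The bound is attained by Proposition 5 with $\gamma=d/2$ for $d\le4$, and by Theorem 6(a) for $d\ge4$. ■

**Proof of Theorem 8.** Put $\varepsilon=\frac12\min_K|D|>0$. Choose $r_0>0$ such that $|D(x)-D(z)|\le\varepsilon$ whenever $z\in K$ and $\|x-z\|\le2r_0$. By (11), there is an $a_0>0$ such that every ball of radius at least $r_0$ meeting $K$ has probability greater than $2a_0$.

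Consider a ball of probability $a\le2a_0$. If it misses $K$, then (19) applies. If it meets $K$, then $D$ has constant sign on it and $|D|\ge\varepsilon$ there. In both cases its center $x$ satisfies
$$m_a(x)\operatorname{sign}D(x)\ge\varepsilon|D(x)|.$$
Let $k\le a_0n$, and let $U$ be as in the proof of Lemma 2. Chernoff's inequality gives
$$\mathbb P\{U>2a_0\}=\mathbb P\{\mathrm{Bin}(n,2a_0)\le k\}\le e^{-a_0n/4}\le e^{-k/4}.$$
Conditioning on $U$ and applying Hoeffding's inequality, we obtain
$$\begin{aligned}\mathbb E\{L(g_{n,k})\}-L^*&=\int|D(x)|\,\mathbb P\{g_{n,k}(x)\ne\operatorname{sign}D(x)\}\,\mu(dx)\\&\le e^{-k/4}+\int|D|\,e^{-k\varepsilon^2D^2/2}\,d\mu.\end{aligned}$$
Split the last integral at the levels $|D|=2^j/\sqrt k$, $j\ge0$. The weak margin condition bounds it by
$$c^*k^{-(1+\alpha)/2}\Big(1+\sum_{j\ge0}2^{(j+1)(1+\alpha)}e^{-\varepsilon^24^j/2}\Big),$$
and the series converges. ■

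## References

David H. Armitage and Stephen J. Gardiner. *Classical Potential Theory.* Springer, London, 2001.

Nachman Aronszajn. A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. *Journal de Mathématiques Pures et Appliquées*, 36:235–249, 1957.

Takanori Ayano. Rates of convergence for nearest neighbor estimators with the smoother regression function. *arXiv:1102.5633*, 2011.

Gérard Biau and Luc Devroye. *Lectures on the Nearest Neighbor Method.* Springer, Cham, 2015.

Anil K. Bose. Functions satisfying a weighted average property. *Transactions of the American Mathematical Society*, 118:472–487, 1965.

Haïm Brezis and Pierre-Louis Lions. A note on isolated singularities for linear elliptic equations. In *Mathematical Analysis and Applications, Part A*, pages 263–266. Academic Press, New York, 1981.

Timothy I. Cannings, Thomas B. Berrett and Richard J. Samworth. Local nearest neighbour classification with applications to semi-supervised learning. *The Annals of Statistics*, 48(3):1789–1814, 2020.

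Kamalika Chaudhuri and Sanjoy Dasgupta. Rates of convergence for nearest neighbor classification. *Advances in Neural Information Processing Systems*, 27:3437–3445, 2014.

Maik Döring, László Györfi and Harro Walk. Rate of convergence of $k$-nearest-neighbor classification rule. *Journal of Machine Learning Research*, 18:1–16, 2018.

David Gilbarg and Neil S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Springer, Berlin, 2001.

László Györfi, Vladimir G. Pestov, Harro Walk and Roi Weiss. On $k$-nearest-neighbor regression in metric spaces. *arXiv:2610.41896*, 2026.

László Györfi and Roi Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *Journal of Machine Learning Research*, 22(151):1–25, 2021.

Peter Hall, Byeong U. Park and Richard J. Samworth. Choice of neighbor order in nearest-neighbor classification. *The Annals of Statistics*, 36(5):2135–2152, 2008.

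Antoni Kijowski. Characterization of mean value harmonic functions on norm induced metric measure spaces with weighted Lebesgue measure. *Electronic Journal of Differential Equations*, 2020(8):1–26, 2020.

Samuel Kotz, Tomasz J. Kozubowski and Krzysztof Podgórski. *The Laplace Distribution and Generalizations.* Birkhäuser, Boston, 2001.

Yue-Pok Mack. Local properties of $k$-NN regression estimates. *SIAM Journal on Algebraic and Discrete Methods*, 2(3):311–323, 1981.

Akifumi Okuno and Hidetoshi Shimodaira. Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. *arXiv:2002.03054*, 2020.

Stephan R. Sain and David W. Scott. Zero-bias locally adaptive density estimators. *Scandinavian Journal of Statistics*, 29(3):441–460, 2002.

Richard J. Samworth. Optimal weighted nearest neighbour classifiers. *The Annals of Statistics*, 40(5):2733–2763, 2012.

George R. Terrell and David W. Scott. Variable kernel density estimation. *The Annals of Statistics*, 20(3):1236–1265, 1992.
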